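\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Vb}{\overline{V}}
\newcommand{\Vs}{\overline{V^2}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Power Efficiency and Delay Tradeoff of Energy Efficient Ethernet Queues with a Shared Sleep State under Poisson Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pan, Ye, Lee and Hu gave a generalized P-K formula for the mean delay of a single Energy Efficient Ethernet (EEE) queue whose vacation is controlled by its arrivals. We extend it exactly to any number of queues that go to sleep together as soon as all of them are empty. The inputs are independent and Poisson, and the frame sizes have finite variance. The vacation may follow any causal rule with a finite second moment, applied afresh in every cycle. We obtain the mean delay and the transform of the waiting time. For Sleep and Wakeup operations of fixed length, we then find the asymptotically least mean delay over all such rules, as the relative gap $\eps$ to the maximal power efficiency tends to zero at fixed loads. If one queue has the largest load, this delay grows as $1/\eps$, and the timer and counter of burst transmission (BTR) attain the optimal constant. If several queues share the largest load, it grows as $1/\eps^2$, the optimal constant is the value of a Brownian stopping problem, and BTR is strictly suboptimal at every load. When exactly two queues share the largest load, BTR asymptotically loses a factor of at most $24/\pi^2\approx2.43$, and this factor is sharp in light traffic.
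\end{abstract}

\begin{IEEEkeywords}
EEE protocol, bidirectional link, parallel M/G/1 queues with vacation, P-K formula, optimal stopping.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} Energy Efficient Ethernet (EEE) standard \cite{std} lets a link with nothing to send rest in a low power idle (LPI) mode. Entering this mode takes a Sleep operation and leaving it takes a Wakeup operation, and both consume power without carrying traffic. The burst transmission (BTR) strategy \cite{btr} spreads their cost over many frames by postponing the Wakeup until a timer expires or a counter fills. The saving is paid for in delay.

In 10GBase-T each direction of a link sleeps by itself, so one queue describes it. For this queue, Pan, Ye, Lee and Hu \cite[Theorem 1]{pan} proved the generalized Pollaczek--Khinchine (P-K) formula
\begin{equation}\label{eq:pan}
D=\frac{\lambda\overline{X^2}}{2(1-\rho)}+\frac{H''(1)}{2\lambda H'(1)}+\overline{X}.
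\end{equation}
Here $\lambda$ is the Poisson arrival rate, $X$ is the transmission time, $\rho=\lambda\overline X$, and $H$ is the generating function of the number of arrivals in a vacation.

In 1000Base-T, by contrast, power saving starts only when both directions are inactive \cite{cm}. The same constraint applies to any group of ports behind a common power switch. A queue that has been cleared must then stay awake for the others, and it may refill while it waits. Formula \eqref{eq:pan} no longer applies. This paper finds the exact formula that replaces it, and determines how much delay a high power efficiency must cost.

\subsection{Previous Work}
The single queue is well understood. Formula \eqref{eq:pan} can also be obtained from Little's law and the decomposition of Fuhrmann and Cooper \cite{fc}, which Shanthikumar \cite{shan} extended to batch and state-dependent arrivals. Akar \cite{akar} found the delay distribution under a timer. Herrer\'ia-Alonso \emph{et al.} modeled renewal arrivals \cite{gig}. They later gave a lower bound on the energy needed to meet a mean delay target, and found a timer to be close to it \cite{dyn}. These EEE models all treat the two directions as independent.

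The closest work on a shared sleep state is that of Chatzipapas and Mancuso \cite{cm}, who model a bidirectional gigabit link with coalescing by M/G/1 queues. Their model approximates the energy saving and the mean delay. They also study the on-line tuning of the timer and the counter \cite{cm2}. Browne and Kella \cite{bk} analyzed a different parallel system that takes a vacation when it empties, the M/G/$\infty$ queue. We know of no exact delay formula for several M/G/1 queues with a common arrival-controlled vacation that starts when all are empty, and of no optimality result for that system.

\subsection{Our Approach and Contributions}
The coupling enters the delay through one number, the mean cycle time, which single-queue decompositions leave undetermined. We compute it by using the fact that the queues are independent while they are awake, so that the probability of their being empty at a fixed time factorizes. For the tradeoff, we estimate the time that the most loaded queue spends awake and idle, uniformly over all causal rules. Under the assumptions of Section II, the results are the following.
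\begin{enumerate}
\item Theorem \ref{th:pk} extends \eqref{eq:pan} from one queue to any number, from BTR to all causal rules, including those that read frame sizes, and from the mean to the transform of the waiting time.
\item Theorems \ref{th:one} and \ref{th:tie} give the least mean delay, with its leading constant, as the relative gap $\eps$ to the maximal power efficiency vanishes at fixed loads. The order is $1/\eps$ with one most loaded queue, as in \cite{pan}, but $1/\eps^2$ with several.
\item BTR is asymptotically optimal exactly when there is one most loaded queue. When there are two, Theorem \ref{th:const} shows that the supremum over loads of its asymptotic loss factor is $24/\pi^2$. An explicit rule with two timers approaches this gain in light traffic.
\end{enumerate}
Several tools are borrowed. We use Tak\'acs's emptiness probability \cite{takacs}, the expression of a mean hitting time through transition probabilities that is standard for Markov chains \cite[Ch.~2]{af}, and workload martingales in the manner of Kella and Whitt \cite{kw}. The Appendix follows the special function method for sharp martingale inequalities \cite{osek}.

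Section II computes the mean cycle time and the power efficiency. Section III proves the P-K formula, Section IV treats the tradeoff, and Section V concludes. The main symbols are listed below, and a bar denotes a mean.
\begin{itemize}
\item Protocol: $T_s$ and $T_w$ are the Sleep and Wakeup times, and $T_0=T_s+T_w>0$. The power is $\varphi_l$ in LPI mode and $\varphi_h>\varphi_l$ at all other times.
\item System: there are $d\ge1$ queues. Queue $i$ has arrival rate $\lambda_i>0$ and transmission time $X_i>0$ with Laplace transform $X_i^*$. We put $\rho_i=\lambda_i\overline{X_i}$, $\sigma_i^2=\lambda_i\overline{X_i^2}$ and $q=\prod_i(1-\rho_i)$.
\item Bottlenecks: $\rho=\max_i\rho_i$. The queues with load $\rho$ are called bottlenecks and are numbered $1,\dots,k$.
\item Cycle: $V$ and $C$ are the vacation and cycle times. $N_i(t)$ and $A_i(t)$ are the number of frames and the amount of work that reach queue $i$ in $(0,t]$, and $A=(A_1,\dots,A_d)$. $W_i(t)$ is the unfinished work in queue $i$.
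\end{itemize}

\section{Vacation Model with a Shared Sleep State}

The following assumptions hold throughout.
\begin{itemize}
\item Each queue has its own transmitter and an unlimited first in first out buffer. Its arrivals are Poisson and its transmission times are i.i.d., with $\rho_i<1$ and $\overline{X_i^2}<\infty$. All arrival processes and transmission times are mutually independent.
\item A cycle starts at time $0$ with all queues empty. Nothing is sent before time $V$. From then on, each transmitter works whenever it has a frame. The cycle ends at the first time $C\ge V$ at which all queues are empty.
\item Successive cycles are independent copies of the first.
\end{itemize}

Let $(\mathcal F_t)$ be a right-continuous filtration that contains the arrival times and frame sizes up to time $t$, and such that the input after $t$ is independent of $\mathcal F_t$. A \emph{vacation rule} is a stopping time $V>0$ of any such filtration with $\Vs<\infty$. Randomization is therefore allowed. The rule is \emph{size-blind} if $V$ and the arrival times are jointly independent of the transmission times. A \emph{wakeup rule} is a vacation rule of the form $V=U+T_w$, where $U\ge T_s$ is a stopping time. It models an uninterruptible Sleep, as in \cite{pan}, and a Wakeup ordered at time $U$. General vacation rules also cover a Sleep that an arrival can interrupt.

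A \emph{BTR rule} has one or more triggers. A trigger is a timer started by the first arrival, a counter of all frames, or a counter of the frames of one queue. The time $U$ is the later of $T_s$ and the first trigger time.

We use three standard facts \cite{asm,ry}.

(F1) If the frames of queue $i$ arrive at times $t_n$ with sizes $X_{i,n}$, then for $f\ge0$ and predictable $Y\ge0$,
\[
E\sum_nY(t_n)f(X_{i,n})=\lambda_iE[f(X_i)]\,E\int_0^\infty Y(t)\,dt.
\]

(F2) Let $Y$ be a zero-mean L\'evy process or random walk relative to a filtration, possibly vector valued, with $E|Y(t)|^2=vt$. For integrable stopping times $S$ and $S'$,
\[
EY(S)=0,\qquad E|Y(S)-Y(S')|^2=vE|S-S'|,\qquad E|Y(S)|\le3E\sqrt{vS}.
\]
The last bound follows by integrating $P\{|Y(S)|>y\}\le P\{vS>y^2\}+y^{-2}E\min(vS,y^2)$ over $y>0$.

(F3) Suppose that queue $i$ never sleeps and starts with work $x$. Its work at time $t$ is $W_i^x(t)=\max\{W_i^0(t),\,x+A_i(t)-t\}$. Its idle time up to $t$ is $(I_i(t)-x)^+$, where $I_i(t)=\sup_{u\le t}(u-A_i(u))\to\infty$. The variable $W_i^0(t)$ has the law of $\sup_{u\le t}(A_i(u)-u)$. It thus increases in law to the stationary work $W_i^{\rm st}$, which has mean $\sigma_i^2/(2(1-\rho_i))$ and vanishes with probability $1-\rho_i$. Tak\'acs's formula \cite{takacs} states that for $t>0$,
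\begin{equation}\label{eq:takacs}
p_i(t,x):=P\{W_i^x(t)=0\}=E\Big[1-\frac{A_i(t)}{t};\ A_i(t)\le t-x\Big].
\end{equation}

\subsection{Mean Cycle Time}
Let $m(x)$ be the mean time until the awake queues, started with work $x=(x_1,\dots,x_d)$, are all empty at once.

\begin{lemma}\label{lem:m}
We have
\begin{equation}\label{eq:m}
m(x)=\frac1q\int_0^\infty\Big[\prod_{i=1}^dp_i(t,0)-\prod_{i=1}^dp_i(t,x_i)\Big]dt.
\end{equation}
If $x\ge y$ in every coordinate, then
\begin{equation}\label{eq:lip}
0\le m(x)-m(y)\le\frac1q\sum_i(x_i-y_i).
\end{equation}
For $d=1$, $m(x)=x/(1-\rho)$.
\end{lemma}
\begin{IEEEproof}
By (F3), for $x_i\ge y_i$ the function $p_i(t,y_i)-p_i(t,x_i)$ is nonnegative. Its integral over $t$ is the limiting difference of the mean idle times, which is $x_i-y_i$. Put $P_x(t)=\prod_ip_i(t,x_i)$. Changing one factor at a time gives
\begin{equation}\label{eq:tel}
0\le\int_0^\infty[P_y(t)-P_x(t)]\,dt\le\sum_i(x_i-y_i),
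\end{equation}
with equality on the right when $d=1$.

Let $T$ be the first time at which all queues are empty. Independence and the strong Markov property give $P_x(t)=E[P_0(t-T);\,T\le t]$. Hence, for $s>0$,
\[
\frac{1-Ee^{-sT}}{s}\cdot s\int_0^\infty e^{-st}P_0(t)\,dt=\int_0^\infty e^{-st}[P_0(t)-P_x(t)]\,dt.
\]
By \eqref{eq:takacs} and the law of large numbers, $P_0(t)\to q$. So the second factor on the left tends to $q$ as $s\downarrow0$. Monotone convergence in the other two expressions gives \eqref{eq:m}, and \eqref{eq:tel} gives the remaining claims.
\end{IEEEproof}

Let $G_i$ be the Laplace transform of the ordinary busy period of queue $i$. Put $\Phi_i(s)=s+\lambda_i-\lambda_iG_i(s)$, so that $G_i=X_i^*(\Phi_i)$ \cite{asm}. We write $\jmath=\sqrt{-1}$.

\begin{lemma}\label{lem:C}
For every vacation rule,
\begin{equation}\label{eq:C}
\Cb=\Vb+\frac1q\int_0^\infty\Big[\prod_{i=1}^dp_i(t,0)-E\prod_{i=1}^dp_i\big(t,A_i(V)\big)\Big]dt<\infty.
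\end{equation}
For $d=2$,
\begin{equation}\label{eq:C2}
\Cb=\frac{\Vb}{2}\Big(\frac1{1-\rho_1}+\frac1{1-\rho_2}\Big)
+\frac1{\pi q}\int_0^\infty\mathrm{Re}\,
\frac{1-Ee^{-A_1(V)\Phi_1(\jmath\omega)-A_2(V)\Phi_2(-\jmath\omega)}}{\Phi_1(\jmath\omega)\Phi_2(-\jmath\omega)}\,d\omega.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The strong Markov property at $V$ gives $\Cb=\Vb+Em(A(V))$, which is \eqref{eq:C}. It is finite by \eqref{eq:lip}, since $EA_i(V)=\rho_i\Vb$.

The time at which $I_i$ reaches level $y$ has transform $e^{-y\Phi_i(s)}$. By (F3), the Laplace transform of $p_i(\cdot,x)$ is therefore $\int_x^\infty e^{-y\Phi_i(s)}dy=e^{-x\Phi_i(s)}/\Phi_i(s)$ for $\mathrm{Re}\,s>0$. Let $d=2$, $s=\gamma+\jmath\omega$ and $s'=\gamma-\jmath\omega$, with $0<\gamma\le1$. Parseval's identity gives
\begin{equation}\label{eq:pars}
E\int_0^\infty e^{-2\gamma t}[P_0(t)-P_{A(V)}(t)]\,dt
=\frac1{2\pi}\int_{-\infty}^\infty\mathrm{Re}\,\frac{1-Ee^{-A_1(V)\Phi_1(s)-A_2(V)\Phi_2(s')}}{\Phi_1(s)\Phi_2(s')}\,d\omega.
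\end{equation}
Fubini's theorem applies because $\mathrm{Re}\,\Phi_i(s)\ge\gamma$ and $|\Phi_i(s)|\ge|s|-2\lambda_i$. As $\gamma\downarrow0$, the left side increases to $q(\Cb-\Vb)$.

On $\mathrm{Re}\,s\ge0$ the function $\Phi_i$ is continuous. It vanishes only at $0$, because $s=\Phi_i-\lambda_i+\lambda_iX_i^*(\Phi_i)$. The busy period has a finite second moment, so $\Phi_i(s)=s/(1-\rho_i)+O(|s|^2)$. By (F2), $EA_i(V)^2<\infty$. With $y_i=\rho_i\Vb/(1-\rho_i)$, the numerator in \eqref{eq:pars} is thus $y_1s+y_2s'+O(|s|^2)$ near $s=0$, and the denominator is $|s|^2(1+O(|s|))/q$. So the integrand equals
\[
q(y_1+y_2)\frac{\gamma}{\gamma^2+\omega^2}+O\Big(\frac1{1+\omega^2}\Big),
\]
uniformly in $\gamma$ and $\omega$. The first term contributes $q(y_1+y_2)/2$. For $\omega\ne0$ the remainder converges to the integrand at $\gamma=0$, which is even in $\omega$. Dominated convergence gives \eqref{eq:C2}.
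\end{IEEEproof}

Define $H(z_1,\dots,z_d)=E\prod_iz_i^{N_i(V)}$. For a size-blind rule, $A_i(V)$ is a sum of $N_i(V)$ independent frame sizes and $\Vb=\partial_iH(\mathbf1)/\lambda_i$. Hence $\Cb$ depends on the rule only through $H$. In particular, the expectation in \eqref{eq:C2} equals $H(G_1(\jmath\omega),G_2(-\jmath\omega))$.

As an example, take BTR with a timer $\tau>T_s$ and one counter $N$ of all frames, and let $\lambda=\sum_i\lambda_i$. The queue labels of the frames are i.i.d.\ and independent of the merged arrival times. Therefore $H(z_1,\dots,z_d)=H_0(\sum_i\lambda_iz_i/\lambda)$, where by \cite[Lemma 1]{pan}
\[
H_0(z)=e^{-\lambda T_w(1-z)}\Big[z^N+\sum_{n=0}^{N-2}e^{-\lambda\tau}\frac{(\lambda\tau)^n}{n!}(z^{n+1}-z^N)
+\sum_{n>N}e^{-\lambda T_s}\frac{(\lambda T_s)^n}{n!}(z^n-z^N)\Big].
\]

\subsection{Power Efficiency}
In one cycle, queue $i$ is awake and idle for a time $C-V-A_i(C)$. The mean of this time is
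\begin{equation}\label{eq:J}
J_i=(1-\rho_i)\Cb-\Vb\ge0.
\end{equation}
We write $J=J_1$ for its value at a bottleneck. Under a wakeup rule the LPI mode lasts $V-T_0$. The power efficiency, that is, the fraction of energy saved, is therefore $\eta=(1-\varphi_l/\varphi_h)(\Vb-T_0)/\Cb$. It is less than $\eta^*=(1-\rho)(1-\varphi_l/\varphi_h)$, and the relative gap is
\begin{equation}\label{eq:eps}
\eps=1-\frac{\eta}{\eta^*}=\frac{T_0+J}{\Vb+J}.
\end{equation}
Sharing the sleep state thus adds $J$ to the overhead $T_0$ of each cycle.

\section{P-K Formula of Mean Delay}

Let $D_i$ be the long-run mean delay of the frames of queue $i$, including transmission. Let $Q_i^*$ be the Laplace transform of the long-run distribution of their waiting time before transmission.

\begin{theorem}\label{th:pk}
Under the assumptions of Section II, take any $d\ge1$ and any vacation rule, and let $\Cb$ be given by Lemma \ref{lem:C}. Then
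\begin{equation}\label{eq:D}
D_i=\frac{\lambda_i\overline{X_i^2}}{2(1-\rho_i)}
+\frac1{\Cb}\bigg\{\frac{E[N_i(V)(N_i(V)-1)]}{2\lambda_i^2}+\frac{E[A_i(V)^2]-\sigma_i^2\Vb}{2\rho_i(1-\rho_i)}\bigg\}+\overline{X_i}.
\end{equation}
If the rule is size-blind, then
\begin{equation}\label{eq:DH}
D_i=\frac{\lambda_i\overline{X_i^2}}{2(1-\rho_i)}+\theta_i\,\frac{\partial_i^2H(\mathbf1)}{2\lambda_i\,\partial_iH(\mathbf1)}+\overline{X_i},
\qquad\theta_i=\frac{\Vb}{(1-\rho_i)\Cb}\in(0,1].
\end{equation}
For every vacation rule and $s>0$, with $t_n$ the arrival times at queue $i$,
\begin{equation}\label{eq:LST}
Q_i^*(s)=\frac1{\lambda_i\Cb}\,E\sum_{t_n\le V}e^{-s(V-t_n+A_i(t_n-))}
+\frac{1-Ee^{-sA_i(V)}+sJ_i}{\Cb\,[s-\lambda_i+\lambda_iX_i^*(s)]}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
A frame that arrives at time $t\le C$ waits $(V-t)^++W_i(t-)$. A cycle contains $\lambda_i\Cb$ frames of queue $i$ on average, and $\sum_n(V-t_n)^+=\int_0^VN_i\,dt$. The renewal reward theorem and (F1) give
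\begin{equation}\label{eq:rr}
D_i-\overline{X_i}=\frac1{\Cb}\Big[\frac1{\lambda_i}E\int_0^VN_i\,dt+E\int_0^CW_i\,dt\Big].
\end{equation}
Summing the jumps of $N_i(N_i-1)$ and of $A_i^2$ up to $V$ and applying (F1), we get
\begin{equation}\label{eq:two}
E[N_i(V)(N_i(V)-1)]=2\lambda_iE\int_0^VN_i\,dt,\qquad
E[A_i(V)^2]=2\rho_iE\int_0^VA_i\,dt+\sigma_i^2\Vb.
\end{equation}
Both are finite by (F2).

The work $W_i$ equals $A_i$ before $V$ and drains at unit rate afterwards. Hence, for $u\le C$,
\[
W_i(u)^2=\sum_{t_n\le u}\big[2W_i(t_n-)X_{i,n}+X_{i,n}^2\big]-2\int_0^uW_i\,dt+2\int_0^{u\wedge V}A_i\,dt.
\]
Take expectations at $u=C\wedge r$ for a constant $r$. The left side is nonnegative, so
\[
2(1-\rho_i)E\int_0^{C\wedge r}W_i\,dt\le\sigma_i^2\Cb+2E\int_0^VA_i\,dt.
\]
Letting $r\to\infty$ shows that $E\int_0^CW_i\,dt<\infty$. We may now take expectations at $u=C$, where the left side is zero, and obtain
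\begin{equation}\label{eq:work}
2(1-\rho_i)E\int_0^CW_i\,dt=\sigma_i^2\Cb+2E\int_0^VA_i\,dt.
\end{equation}
Equations \eqref{eq:rr}--\eqref{eq:work} give \eqref{eq:D}.

For a size-blind rule, $E[A_i(V)^2]=(\overline{X_i})^2\partial_i^2H(\mathbf1)+\sigma_i^2\Vb$. The braces in \eqref{eq:D} then equal $\partial_i^2H(\mathbf1)/(2\lambda_i^2(1-\rho_i))$. Since $\partial_iH(\mathbf1)=\lambda_i\Vb$, this gives \eqref{eq:DH}, and $\theta_i\le1$ is \eqref{eq:J}.

Finally, following $e^{-sW_i}$ from $V$ to $C$ gives
\[
1-e^{-sA_i(V)}=s\int_V^C\big[e^{-sW_i}-\mathbf1\{W_i=0\}\big]dt-\sum_{V<t_n\le C}e^{-sW_i(t_n-)}\big(1-e^{-sX_{i,n}}\big).
\]
By (F1) and \eqref{eq:J},
\[
[s-\lambda_i+\lambda_iX_i^*(s)]\,E\int_V^Ce^{-sW_i}dt=1-Ee^{-sA_i(V)}+sJ_i,
\]
and the bracket is at least $(1-\rho_i)s>0$. By (F1) again, the frames that arrive after $V$ contribute $E\int_V^Ce^{-sW_i}dt/\Cb$ to $Q_i^*(s)$. The other frames contribute the first term of \eqref{eq:LST}.
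\end{IEEEproof}

For $d=1$, Lemma \ref{lem:m} gives $\Cb=\Vb/(1-\rho)$. Then $\theta_1=1$, and \eqref{eq:DH} is \eqref{eq:pan}. For general $d$, the whole effect of the coupling on \eqref{eq:DH} is the factor $\theta_i$. A factor of this kind is to be expected from \cite{fc}, and Lemma \ref{lem:C} is what evaluates it. As for one queue, $H$ is all that one needs to know about a size-blind rule to find the mean delay.

\section{Power Efficiency and Delay Tradeoff}

Let $D_i^*(\eps)$ be the infimum of $D_i$ over all wakeup rules whose gap \eqref{eq:eps} is at most $\eps$. The traffic parameters, $T_s$ and $T_w$ stay fixed as $\eps\to0$. The letter $c$ denotes constants that depend only on these parameters, and $c_\delta$ may also depend on $\delta$. Their values may change from line to line, but never depend on the rule.

\begin{lemma}\label{lem:red}
Along a sequence of wakeup rules, $\eps\to0$ if and only if $(T_0+J)/\Vb\to0$. In that case $\Vb\to\infty$ and
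\begin{equation}\label{eq:red}
\eps\sim\frac{T_0+J}{\Vb},\qquad D_i\sim\frac{1-\rho}{1-\rho_i}\cdot\frac{\Vs}{2\Vb}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The claims on $\eps$ and $\Vb$ follow from \eqref{eq:eps}, $J\ge0$ and $T_0>0$. They give $\Cb\sim\Vb/(1-\rho)$. By (F2), $N_i(V)-\lambda_iV$ and $A_i(V)-\rho_iV$ have second moments of order $\Vb$, and $\Vb=o(\Vs)$. So the braces in \eqref{eq:D} are asymptotic to $\Vs/(2(1-\rho_i))$. The two constant terms are negligible because $\Vs/\Vb\ge\Vb\to\infty$.
\end{IEEEproof}

We call a sequence of wakeup rules \emph{concentrated} if $\Vb\to\infty$ and $V/\Vb\to1$ in $L^2$. Constant vacations $V=v\to\infty$ are concentrated. So are BTR rules whose thresholds all tend to infinity. Indeed, each trigger time has variance at most $c$ times its mean. If $u$ is the smallest of these means, Chebyshev's inequality gives $V/u\to1$ in probability. Moreover, $V$ is at most $T_0$ plus the trigger time with mean $u$, so $(V/u)^2$ is uniformly integrable.

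We also need the variable
\[
\Gamma=\sum_{i>k}\,\sup_{t\ge0}\big(A_i(t)-A_1(t)\big).
\]
Each term is the maximum of a random walk with negative drift and finite variance. Such a maximum has a finite mean \cite[Ch.~X]{asm}, so $E\Gamma<\infty$.

\subsection{One Bottleneck}

\begin{theorem}\label{th:one}
Suppose that $k=1$, and put
\[
J_\infty=\int_0^\infty p_1(t,0)\Big[\prod_{i=2}^d\frac{p_i(t,0)}{1-\rho_i}-1\Big]dt.
\]
Then $J_\infty<\infty$, and for every queue $i$,
\begin{equation}\label{eq:one}
\lim_{\eps\to0}\eps D_i^*(\eps)=\frac{(1-\rho)(T_0+J_\infty)}{2(1-\rho_i)}.
\end{equation}
Along every concentrated sequence, and so under BTR with growing thresholds, $\eps\to0$ and $\eps D_i$ has the same limit.
\end{theorem}
\begin{IEEEproof}
Let $g(u)=(1-\rho)Em(0,W_2^0(u),\dots,W_d^0(u))$. By (F3) and \eqref{eq:lip}, $g$ increases to the finite limit $(1-\rho)Em(0,W_2^{\rm st},\dots,W_d^{\rm st})$. Stationarity gives $Ep_i(t,W_i^{\rm st})=1-\rho_i$, so by \eqref{eq:m} this limit is $J_\infty$.

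Let $S$ be the first time from $V$ on at which queue $1$ is empty. Then $S-V=A_1(S)\ge A_1(V)$ and $(1-\rho)ES=\Vb$. Hence
\[
J=(1-\rho)E(C-S)=(1-\rho)Em(0,W_2(S),\dots,W_d(S)).
\]
For $i\ge2$, (F3) gives $W_i(S)=\max\{W_i^0(S-V),\,A_i(S)-A_1(S)\}$, where $W_i^0$ is now driven by the input after $V$. These processes $W_i^0$ are independent of $S-V$, which depends only on $\mathcal F_V$ and the later input of queue $1$. So \eqref{eq:lip} yields
\begin{equation}\label{eq:sand}
Eg(A_1(V))\le J\le J_\infty+c\sum_{i\ge2}E\sup_{t\ge V}\big(A_i(t)-A_1(t)\big)^+.
\end{equation}

For the lower bound, fix $u>0$. Let $\zeta$ be the first time at which $A_1\ge u$, so that $E\zeta<\infty$, and let $p=P\{V\ge\zeta\}$. By \eqref{eq:sand}, $T_0+J\ge(T_0+g(u))p$. By the Cauchy--Schwarz inequality,
\[
\sqrt{p\,\Vs}\ge E[V;\,V\ge\zeta]\ge\Vb-E\zeta.
\]
Combine the two bounds and let first $\Vb\to\infty$, then $u\to\infty$. This gives
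\begin{equation}\label{eq:low1}
\liminf\,(T_0+J)\,\Vs/\Vb^2\ge T_0+J_\infty
\end{equation}
along every sequence of rules with $\Vb\to\infty$. With Lemma \ref{lem:red}, this is the lower bound in \eqref{eq:one}.

Along a concentrated sequence, $V\to\infty$ in probability. The suprema in \eqref{eq:sand} then tend to zero in probability and are dominated by $\Gamma$, so $\limsup J\le J_\infty$. Also $\Vs\sim\Vb^2$, so $J\to J_\infty$ by \eqref{eq:low1}. Lemma \ref{lem:red} gives the claim on concentrated sequences. In particular, for $\delta>0$ and small $\eps$, the constant vacation $V=(1+\delta)(T_0+J_\infty)/\eps$ has gap at most $\eps$. Applying \eqref{eq:red} to it and letting $\delta\to0$ gives the upper bound in \eqref{eq:one}.
\end{IEEEproof}

For $d=1$ we have $J_\infty=0$. The limit is then $T_0/2$, which matches the leading term of the approximate BTR tradeoff in \cite[Sec.~IV-B]{pan}.

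\subsection{Several Bottlenecks}
Let $k\ge2$ from now on. The bottlenecks finish at times that differ by random fluctuations, and a rule that watches the input can influence this difference.

Put $Z(t)=(A_i(t)-\rho t)_{i\le k}$, $\sigma^2=\sum_{i\le k}\sigma_i^2$ and $a=\rho/(1-\rho)$. Let $B=(B_1,\dots,B_k)$ consist of independent driftless Brownian motions with variance parameters $\sigma_i^2$. A \emph{Brownian stopping time} is a stopping time $\nu$ with $0<E\nu^2<\infty$, in any filtration for which $B$ is a Brownian motion. Define
\begin{equation}\label{eq:kappa}
\Lambda(\nu)=E\max_{i\le k}B_i\Big(\frac{\nu}{1-\rho}\Big),\qquad
\Psi(\nu)=(1-\rho)\frac{\Lambda(\nu)^2E\nu^2}{(E\nu)^3},\qquad
\kappa=\inf_\nu\Psi(\nu).
\end{equation}
A constant $\nu$ gives the value $\kappa_0=\big(E\max_{i\le k}B_i(1)\big)^2$.

The link between the queues and \eqref{eq:kappa} is the function
\[
F(t,z)=E\max_{i\le k}\big(z_i+B_i(at)\big)-z_1,\qquad t\ge0,\ z\in\mathbb R^k.
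\]
By the strong Markov property, $\Lambda(\nu)=EF(\nu,B(\nu))$. By Jensen's inequality, $F$ is nonnegative and nondecreasing in $t$. With $b=\frac12E|B_1(a)-B_2(a)|>0$, it satisfies
\begin{equation}\label{eq:F}
|F(t,z)-F(t',z')|\le2|z-z'|+c\sqrt{|t-t'|},\qquad F(t,z)\ge\frac{z_2-z_1}{2}+b\sqrt t.
\end{equation}
The second bound uses $\max(u,v)=(u+v+|u-v|)/2$ and the fact that $E|u+\xi|\ge E|\xi|$ for a centered normal $\xi$.

Let $\Delta(t)$ be the least $L^2$ distance between $Z(t)$ and $B(t)$ over all couplings. Then $\Delta(t)\le2\sigma\sqrt t$. Convergence in this distance is equivalent to weak convergence together with convergence of second moments \cite[Lemma 8.3]{bf}. So the central limit theorem gives $\Delta(t)=o(\sqrt t)$ as $t\to\infty$.

Finally, put $\ell(x)=(1-\rho)m(x)-x_1$. Queue $1$ alone needs a mean time $x_1/(1-\rho)$ to empty, so $\ell\ge0$. By Lemma \ref{lem:C}, $J=E\ell(A(V))$.

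\begin{lemma}\label{lem:point}
For every $\delta>0$ there is $c_\delta$ such that the following holds for all $x\in[0,\infty)^d$ and $t\ge0$. With $z=(x_i-\rho t)_{i\le k}$ and $y=\sum_{i>k}(x_i-x_1)^+$,
\[
-\delta(\sqrt t+|z|)-c_\delta\le\ell(x)-F(t,z)\le\delta(\sqrt t+|z|)+c_\delta+cy.
\]
\end{lemma}
\begin{IEEEproof}
Start the awake queues at time $0$ with work $x$. Let $S_i$ be the first time at which queue $i$ is empty, and let $S=\max_{i\le d}S_i$, which is integrable. The process $W_i(S_i+\cdot)$ starts empty and is independent of $(S_1,\dots,S_d)$. By (F3), $EW_i(S)\le EW_i^{\rm st}$. The queues cannot all be empty before $S$, so \eqref{eq:lip} gives
\begin{equation}\label{eq:mS}
0\le m(x)-ES\le c.
\end{equation}

For every $i$ we have $x_i+A_i(S)-S\le W_i(S)$, and the left side is zero when $S_i=S$. Thus
\[
0\le\max_{i\le d}\big(x_i+A_i(S)\big)-S\le\sum_iW_i(S).
\]
Restricting the maximum to $i\le k$ lowers it by at most $y+\Gamma$. Put $M(u)=\max_{i\le k}(z_i+Z_i(u))$. The restricted maximum minus $S$ equals $M(S)-(1-\rho)(S-at)$. Therefore
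\begin{equation}\label{eq:SM}
E\big|(1-\rho)(S-at)-M(S)\big|\le c(1+y).
\end{equation}

Let $\mu=E|S-at|$. By (F2), $E|M(S)-M(at)|\le\sigma\sqrt\mu$ and $E|M(at)|\le|z|+\sigma\sqrt{at}$. So \eqref{eq:SM} gives $\mu\le c(1+y+|z|+\sqrt t+\sqrt\mu)$, and hence $\mu\le c(1+y+|z|+\sqrt t)$.

Now $\ell(x)=(1-\rho)(m(x)-at)-z_1$, and $EM(at)-z_1$ differs from $F(t,z)$ by at most $\Delta(at)$. By \eqref{eq:mS} and \eqref{eq:SM},
\[
|\ell(x)-F(t,z)|\le c(1+y)+\sigma\sqrt\mu+\Delta(at)\le\delta(\sqrt t+|z|)+c_\delta+cy.
\]
To remove $y$ from the lower bound, set $x_i=0$ for all $i>k$. This leaves $z$ unchanged, makes $y=0$, and does not increase $\ell$.
\end{IEEEproof}

Apply the lemma with $x=A(V)$ and $t=V$, so that $z=Z(V)$ and $y\le\Gamma$. Write $w=E\sqrt V$. Since $E|Z(V)|\le3\sigma w$ by (F2),
\begin{equation}\label{eq:JF}
|J-EF(V,Z(V))|\le c\delta w+c_\delta.
\end{equation}
By \eqref{eq:F} and (F2), $EF(V,Z(V))\ge bw$. Fixing one small $\delta$ in \eqref{eq:JF} and using $T_0>0$, we get
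\begin{equation}\label{eq:w}
w\le c\,(T_0+J).
\end{equation}

The next lemma transfers stopping times between the input and the Brownian motion.

\begin{lemma}\label{lem:transfer}
For every $\delta>0$ there are $h>0$ and $c_\delta$ with the following properties.
\begin{enumerate}
\item[(a)] To each vacation rule $V$ corresponds a Brownian stopping time $\nu$ with $V\le\nu\le V+h$.
\item[(b)] To each Brownian stopping time $\nu$ corresponds a wakeup rule $V$ with $\nu\le V\le\nu+h+T_0$.
\end{enumerate}
In both cases the two times are defined on a common probability space, and
\begin{equation}\label{eq:transfer}
|EF(V,Z(V))-\Lambda(\nu)|\le\delta E\sqrt V+c_\delta.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Choose $h$ with $\Delta(h)<\delta\sqrt h/6$. Couple $Z(h)$ and $B(h)$ within this distance. Then draw the input on $(0,h]$ and the Brownian path on $[0,h]$ from their conditional laws given these values. This defines a joint law of an input block and a Brownian block.

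For (a), cut the given input into blocks of length $h$. Generate the $n$th Brownian block from its conditional law given the $n$th input block, using a fresh uniform variable, and concatenate the blocks to form $B$. Let $\mathcal H_n$ be generated by $\mathcal F_{nh}$ and the first $n$ uniform variables. The pairs of blocks after the $n$th are i.i.d.\ and independent of $\mathcal H_n$. So $B$ is a Brownian motion in the filtration generated at time $t$ by $\mathcal H_{\lfloor t/h\rfloor}$ and by $B$ up to $t$, and in its right-continuous version. The time $R=h\lceil V/h\rceil$ is a stopping time of this filtration, because $\{R\le t\}=\{V\le h\lfloor t/h\rfloor\}$. Set $\nu=R$.

For (b), exchange the roles of the two processes. Then $R=h\lceil\nu/h\rceil$ is a stopping time of a filtration of the kind allowed in Section II. Set $U=R+T_s$, so that $V=R+T_0$.

In both cases $Z(nh)-B(nh)$ is a zero-mean random walk relative to $(\mathcal H_n)$, and $R/h$ is a stopping time for it. By (F2), $E|Z(R)-B(R)|\le\frac\delta2E\sqrt R$. Also by (F2), applied to each process in its own filtration, $E|Z(V)-Z(R)|$ and $E|B(\nu)-B(R)|$ are at most $\sigma\sqrt{h+T_0}$. Since $R\le V+h$, the first bound in \eqref{eq:F} gives \eqref{eq:transfer}.
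\end{IEEEproof}

\begin{theorem}\label{th:tie}
Suppose that $k\ge2$. Then, for every queue $i$,
\begin{equation}\label{eq:tie}
\lim_{\eps\to0}\eps^2D_i^*(\eps)=\frac{\kappa}{2(1-\rho_i)}.
\end{equation}
Along every concentrated sequence, and so under BTR with growing thresholds, $\eps\to0$ and $\eps^2D_i\to\kappa_0/(2(1-\rho_i))$.
\end{theorem}
\begin{IEEEproof}
By Lemma \ref{lem:red}, along any sequence of wakeup rules with $\eps\to0$,
\begin{equation}\label{eq:prod}
2(1-\rho_i)\,\eps^2D_i\sim(1-\rho)(T_0+J)^2\,\Vs/\Vb^3.
\end{equation}

\emph{1) Concentrated rules.} By (F2) and \eqref{eq:F}, replacing $V$ by $\Vb$ changes $EF(V,Z(V))$ by at most $c(E|V-\Vb|)^{1/2}$. Replacing $Z(\Vb)$ by $B(\Vb)$ then changes it by at most $2\Delta(\Vb)$. Both errors are $o(\Vb^{1/2})$. Since $w\le\Vb^{1/2}$ and $\delta$ is arbitrary, \eqref{eq:JF} gives $J\sim\Lambda(1)\Vb^{1/2}$. Hence $\eps\to0$, and \eqref{eq:prod} tends to $(1-\rho)\Lambda(1)^2=\kappa_0$.

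\emph{2) Upper bound.} Fix a Brownian stopping time $\nu$ and $\delta>0$. For real $n>0$, the time $n\nu$ is a stopping time of the Brownian motion $\sqrt nB(\cdot/n)$, and $\Lambda(n\nu)=\sqrt n\Lambda(\nu)$. Apply Lemma \ref{lem:transfer}(b) to it. As $n\to\infty$, the resulting rule has $\Vb\ge nE\nu$, $\Vb\sim nE\nu$ and $\Vs\sim n^2E\nu^2$. By \eqref{eq:JF} and \eqref{eq:transfer}, for large $n$,
\[
T_0+J\le\sqrt n\,\Lambda_\delta,\qquad\text{where }\Lambda_\delta=\Lambda(\nu)+c\delta E\sqrt\nu+\delta.
\]
Given a small target $\eps$, take $\sqrt n=\Lambda_\delta/(\eps E\nu)$. By \eqref{eq:eps} the gap is at most $\eps$. So \eqref{eq:red} gives
\[
\limsup_{\eps\to0}\,2(1-\rho_i)\,\eps^2D_i^*(\eps)\le(1-\rho)\Lambda_\delta^2\,E\nu^2/(E\nu)^3.
\]
Let $\delta\to0$ and take the infimum over $\nu$.

\emph{3) Lower bound.} Take any sequence of wakeup rules with $\eps\to0$, and fix $\delta>0$. The rules may take long vacations so rarely that $J$ stays bounded, and then the errors $c_\delta$ are not negligible. We therefore discard the short vacations first.

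We have $\int_0^\infty L^{-1/2}P\{V>L\}\,dL=2w$. So once $\Vb>1$, there is $L\in[1,\Vb^{1/2}]$ such that $p=P\{V>L\}$ satisfies
\[
p\sqrt L\le4w/\ln\Vb.
\]
Here $p>0$, because $L<\Vb$, and $p=o(w)$. By the Cauchy--Schwarz inequality, (F2) and the bound $V\wedge L\le\sqrt{VL}$,
\begin{equation}\label{eq:trim}
E\big[|Z(L)|;\,V>L\big]\le\sigma\sqrt{p\,E(V\wedge L)}\le\sigma\big(p\sqrt L\,w\big)^{1/2}=o(w).
\end{equation}

Let $E'$ denote expectation given $V>L$. This event lies in $\mathcal F_L$, so the input after $L$ keeps its law, and $V'=V-L$ is a vacation rule for that input. Put $Z'(t)=Z(L+t)-Z(L)$, and let $\nu$ correspond to $V'$ by Lemma \ref{lem:transfer}(a). Then
\begin{align*}
J&\ge E[\ell(A(V));\,V>L]\\
&\ge E[F(V,Z(V));\,V>L]-c\delta w-c_\delta p\\
&\ge p\,E'F(V',Z'(V'))-c\delta w-o(w)\\
&\ge p\,\Lambda(\nu)-c\delta w-o(w).
\end{align*}
The first line uses $\ell\ge0$, and the second uses Lemma \ref{lem:point}. The third uses the monotonicity of $F$ in $t$, \eqref{eq:F} and \eqref{eq:trim}. The last uses \eqref{eq:transfer}, $pE'\sqrt{V'}\le w$ and $p=o(w)$.

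By \eqref{eq:w} and $V'\le\nu\le V'+h$, we now have
\[
p\Lambda(\nu)\le(1+c\delta+o(1))(T_0+J),\qquad
pE'\nu\ge\Vb-\Vb^{1/2},\qquad
pE'\nu^2\le E(V+h)^2\sim\Vs.
\]
The powers of $p$ cancel in $\Psi$, so
\[
\kappa\le\Psi(\nu)=(1-\rho)\frac{(p\Lambda(\nu))^2\,pE'\nu^2}{(pE'\nu)^3}
\le\big((1+c\delta)^2+o(1)\big)(1-\rho)\frac{(T_0+J)^2\,\Vs}{\Vb^3}.
\]
Using \eqref{eq:prod} and letting $\delta\to0$ proves the lower bound in \eqref{eq:tie}.
\end{IEEEproof}

\subsection{BTR versus the Optimal Rule}

\begin{theorem}\label{th:const}
For every $k\ge2$ and $0<\rho<1$, we have $0<\kappa<\kappa_0$. For $k=2$, we have $\kappa_0=(\sigma_1^2+\sigma_2^2)/(2\pi)$, the ratio $\kappa_0/\kappa$ depends only on $\rho$, and
\begin{equation}\label{eq:ratio}
1<\frac{\kappa_0}{\kappa}\le\frac{24}{\pi^2},\qquad\lim_{\rho\to0}\frac{\kappa_0}{\kappa}=\frac{24}{\pi^2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
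By \eqref{eq:F}, $\Lambda(\nu)\ge bE\sqrt\nu$. H\"older's inequality gives $(E\nu)^3\le(E\sqrt\nu)^2E\nu^2$. Hence $\kappa\ge(1-\rho)b^2>0$.

To beat a constant time, we prolong the vacation when one queue is far ahead. Let $\mathcal E$ be the event that $B_1(1)-B_i(1)>L$ for $i=2,\dots,k$. Its probability $p$ is positive and tends to $0$ as $L\to\infty$. Let $\nu=3/2$ on $\mathcal E$ and $\nu=1$ otherwise. Then $E\nu=1+p/2$ and $E\nu^2=1+5p/4$. Since $F\ge0$,
\[
\Lambda(\nu)-\Lambda(1)\le E\big[F(\tfrac32,B(\tfrac32));\,\mathcal E\big]\le p\sum_{i=2}^kE(\xi_i-L)^+=o(p),
\]
where $\xi_i$ is the increment of $B_i-B_1$ between the times $1$ and $3/(2(1-\rho))$. So $\Psi(\nu)\le\kappa_0(1-p/4+o(p))$, which is less than $\kappa_0$ for large $L$.

Now let $k=2$, and let $\beta=(B_1-B_2)/\sigma$, a standard Brownian motion. With $S=\nu/(1-\rho)$ we have $\Lambda(\nu)=\frac\sigma2E|\beta(S)|$. Hence $\kappa_0=\sigma^2/(2\pi)$ and
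\begin{equation}\label{eq:psi2}
\frac{\Psi(\nu)}{\kappa_0}=\frac\pi2\cdot\frac{(E|\beta(S)|)^2\,ES^2}{(ES)^3}.
\end{equation}
Any standard Brownian motion can be completed to a pair $(B_1,B_2)$ by adjoining an independent one. So the infimum of \eqref{eq:psi2} depends only on $\rho$. The time $S$ is a stopping time, and Lemma \ref{lem:bm} in the Appendix shows that \eqref{eq:psi2} is at least $\pi^2/24$.

For $0<\alpha<1$, let $\nu_\alpha$ be the smaller of $1$ and the first zero of $\beta$ after time $\alpha$. The sign of $\beta$ does not change on $[\alpha,\nu_\alpha]$, so optional stopping gives $E|\beta(\nu_\alpha)|=\sqrt{2\alpha/\pi}$. By the arcsine law \cite{ry},
\begin{equation}\label{eq:arcsin}
P\{\nu_\alpha>t\}=\frac2\pi\arcsin\sqrt{\alpha/t},\qquad\alpha\le t<1.
\end{equation}
Thus $E\nu_\alpha\sim4\sqrt\alpha/\pi$ and $E\nu_\alpha^2\sim8\sqrt\alpha/(3\pi)$ as $\alpha\to0$. For $\nu=\nu_\alpha$ we have $S-\nu=a\nu\le a$, so $E|\beta(S)|\le\sqrt{2/\pi}\,(\sqrt\alpha+\sqrt a)$. Therefore
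\[
\frac{\Psi(\nu_\alpha)}{\kappa_0}\le(\sqrt\alpha+\sqrt a)^2\,\frac{E\nu_\alpha^2}{(E\nu_\alpha)^3}.
\]
With $\alpha=\sqrt\rho$, the right side tends to $\pi^2/24$ as $\rho\to0$.
\end{IEEEproof}

For two bottlenecks, the time $\nu_\alpha$ translates into a rule that needs no randomization.

\smallskip
\noindent\textbf{Crossing rule.} \emph{Start two timers, of lengths $\alpha n\ge T_s$ and $n$, at the beginning of the Sleep. After the first expires, order the Wakeup as soon as the backlogs $A_1$ and $A_2$ are equal or exchange their order. If this has not happened when the second expires, order it then.}
\smallskip

Almost surely $\beta(\alpha)\ne0$, and $\beta$ takes both signs immediately after its next zero. So Donsker's theorem and the continuous mapping theorem show that $(V/n,Z(V)/\sqrt n)$ converges in law to $(\nu_\alpha,B(\nu_\alpha))$ as $n\to\infty$. The first component is bounded, and the second is bounded in $L^2$ by (F2). Since $F(nt,\sqrt nz)=\sqrt nF(t,z)$, \eqref{eq:JF} gives $J\sim\sqrt n\Lambda(\nu_\alpha)$. By \eqref{eq:prod}, the crossing rule achieves
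\[
\eps^2D_i\to\frac{\Psi(\nu_\alpha)}{2(1-\rho_i)}.
\]
Take $\alpha=\sqrt\rho$, and let first $n\to\infty$ and then $\rho\to0$. In this limit, the crossing rule needs only the fraction $\pi^2/24\approx0.41$ of the mean delay of BTR at equal power efficiency, and no wakeup rule needs less.

\section{Conclusion}
For Poisson queues that sleep together as soon as all are empty, the P-K formula of \cite{pan} holds for size-blind rules with one additional factor, which Lemma \ref{lem:C} evaluates. Theorem \ref{th:pk} also covers rules that read frame sizes, and gives the transform of the waiting time. Near the maximal power efficiency, the timer and counter are asymptotically optimal if one queue carries the largest load. If several do, the least delay grows quadratically in $1/\eps$, and watching the backlogs improves the constant.

The limits of Section IV are taken at fixed loads and are not uniform as two loads approach each other, although the exact formulas of Sections II and III remain valid there. We have no closed form for $\kappa$ at a fixed positive load. Rules that begin a Sleep while frames are still queued lie outside the model.

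\appendices
\section{A Sharp Inequality for Stopped Brownian Motion}

\begin{lemma}\label{lem:bm}
Let $\beta$ be a standard Brownian motion and $S$ a stopping time with $0<ES^2<\infty$. Then
\[
(E|\beta(S)|)^2\,ES^2\ge\frac{\pi}{12}(ES)^3.
\]
\end{lemma}
\begin{IEEEproof}
Fix $u>0$. Let $\xi$ be standard normal, let $\psi(x)=x|x|$, and put $f(t,x)=E\psi(x+\sqrt{u-t}\,\xi)$ for $0\le t<u$. This function is smooth and satisfies
\[
f_t+\tfrac12f_{xx}=0,\qquad f(t,0)=0,\qquad f_x(t,x)=2E|x+\sqrt{u-t}\,\xi|.
\]
In particular $f_x(t,0)\le\sqrt{8u/\pi}$. Also $f_x\ge2x$, so $f(t,x)\ge x^2$ for $x\ge0$.

By Tanaka's formula \cite{ry}, $|\beta|$ is the sum of a Brownian motion and the local time $\mathcal L$, which grows only when $\beta=0$. Let $S'=S\wedge u'$ with $u'<u$, and apply It\^o's formula to $f(t,|\beta(t)|)$. The stochastic integral has mean zero, because $f_x$ grows linearly in $x$. Hence
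\[
ES'=E\beta(S')^2\le Ef(S',|\beta(S')|)=E\int_0^{S'}f_x(t,0)\,d\mathcal L(t)
\le\sqrt{8u/\pi}\,E\mathcal L(S)=\sqrt{8u/\pi}\,E|\beta(S)|.
\]
Letting $u'\uparrow u$ gives $E(S\wedge u)\le\sqrt{8u/\pi}\,E|\beta(S)|$.

Integrate this bound over $0<u<v$. Since $\int_0^v(S\wedge u)\,du\ge vS-S^2/2$, we obtain
\[
vES-\tfrac12ES^2\le\tfrac23\sqrt{8/\pi}\;v^{3/2}\,E|\beta(S)|.
\]
For $v=3ES^2/(2ES)$ the left side equals $ES^2$, and squaring gives the claim.
\end{IEEEproof}

The times $\nu_\alpha$ of \eqref{eq:arcsin} with $\alpha\to0$ show that the constant $\pi/12$ cannot be increased.

\end{document}
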